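# Limits of Sampling Techniques for General-sum, Discounted Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In zero-sum, discounted Markov games, sampled look-ahead yields a stationary near-equilibrium policy at a cost per move that does not depend on the number of states. We prove that no sampling technique has this property in general-sum games. On a family of two-player, two-action games with $2n+2$ states, a stationary policy that uses $S$ bits of arbitrary advice and $q$ simulator calls per move is a constant distance from equilibrium at every state, unless $q(S+\log n)=\Omega(n)$. The bound is unconditional and holds for every discount factor. Without advice, it is within a logarithmic factor of the cost of reading the whole game. We derive it from a general instability theorem for local computation. The same theorem applies to policies that may consult a clock. For them, the state-space-independent cost of steady-state loss $\epsilon$ lies between $\exp(\Omega(1/\epsilon))$ and $\exp(O(\epsilon^{-1}\log\epsilon^{-1}))$.

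**Keywords:** general-sum Markov games, sampling techniques, stationary equilibria, lower bounds

## 1. Introduction

A controller with a simulator can act well in a Markov decision process (MDP) that is far too large to solve. Policy rollout (Tesauro and Galperin, 1996) and sparse sampling (Kearns et al., 1999) both simulate a few futures from the current state, choose an action, and start afresh at the next state. Since the same computation is performed at every decision, they implement stationary policies.

Savagaonkar, Givan and Chong (2002) analyze both techniques for zero-sum, discounted Markov games. They show that sampled Nash look-ahead can improve a base policy, or approximate an equilibrium, with an amount of sampling independent of the state-space size. They also report good results for rollout in a general-sum pricing game with steady-state rewards, which their theory does not cover. For general-sum games, Kearns et al. (2000) give a sparse-sampling algorithm for a fixed finite horizon, and show that infinite-horizon value iteration need not converge. Stationary equilibria do exist in every finite discounted game (Fink, 1964). The remaining question is whether any sampling technique can play one approximately in a large state space.

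Two kinds of negative evidence are available. Computing approximate stationary equilibria is PPAD-hard (Daskalakis et al., 2022, Jin et al., 2022, Farina et al., 2026). Such results do not limit the number of simulator calls, since computation between calls may be unrestricted. There are also games on a continuum that have no measurable approximate equilibria (Levy, 2013, Simon and Tomkowicz, 2018). These examples do not give sampling bounds for finite games.

In this paper, we answer the question in the negative, with nearly tight bounds. We allow the planner to share a random seed across decisions, to train on a constant fraction of the game, and to receive advice computed from the entire game. The advice may be a base policy or a learned value function. The bounds therefore cover rollout, nested rollout, sparse sampling, and tree search guided by a function approximator.

We also determine, up to a logarithmic factor in the exponent, how much it helps to let the policy depend on time. Table 1 summarizes the results.

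| Games | Policies | Calls per move for steady-state loss $\epsilon$ |
|---|---|---|
| Zero-sum | Stationary | $\exp(O(\log^2\epsilon^{-1}))$ (Savagaonkar et al., 2002) |
| General-sum | Stationary | $\Omega(n/\log n)$, already for a constant $\epsilon$ (Theorem 8) |
| General-sum | Time-dependent | at most $\exp(O(\epsilon^{-1}\log\epsilon^{-1}))$ (Proposition 9), and at least $\exp(\Omega(1/\epsilon))$ for large $n$ (Theorem 10) |

*Table 1: Worst-case sampling costs without advice, for $\Theta(n)$ states, fixed action sets, and a fixed discount factor.*

Both lower bounds come from one theorem, proven in Section 3. In a suitable random game, best responses amplify differences in future play. A policy that remains near equilibrium must therefore be very sensitive to the data of the game, while a policy computed from few samples cannot be.

## 2. Definitions, Notation, and Technical Background

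We write $[n]=\{1,\dots,n\}$ and set $\operatorname{sgn}0=0$. Logarithms are natural unless a base is shown.

A general-sum Markov game between players $A$ and $B$ has a finite state space $\mathbb X$, finite action sets $\mathbb A$ and $\mathbb B$, a transition law, rewards $R^A,R^B:\mathbb X\times\mathbb A\times\mathbb B\to[-1,1]$, and an initial state $x_0$. Each player maximizes its own expected reward, discounted by $\gamma\in(0,1)$. Let $V_{\max}=1/(1-\gamma)$.

A policy assigns an action distribution to each time and state. It is *stationary* if it ignores the time. For a policy pair $\pi$, let $V^i_t(x)$ be the value to player $i$ of play starting in state $x$ at time $t$, discounted from that time. Let $\overline V^i_t(x)$ be the corresponding value when $i$ switches to a best response. The *loss* and the *steady-state loss* of $\pi$ are

$$
L_t(x)=\sum_{i\in\{A,B\}}\bigl(\overline V^i_t(x)-V^i_t(x)\bigr),
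\qquad
\overline L=\limsup_{N\to\infty}\frac1N\sum_{t<N}E\,L_t(x_t),
$$

where $x_0,x_1,\dots$ is the play generated by $\pi$. In a zero-sum game, $L_t(x)$ is the sum of the two players' losses in security level. For a stationary pair we write $L(x)$.

To *read* a state is to learn its rewards and its entire next-state distribution, for all action pairs. One read can implement one simulator call. Lower bounds on reads are therefore lower bounds on simulator calls.

**Definition 1** *An $(S,q_0,q)$-planner has a random seed, independent of the game, and an advice string of $S$ bits, which may depend arbitrarily on the game and the seed. Using these, it first reads at most $q_0$ states and stores everything it sees. At each later decision, it receives the current state, reads at most $q$ states, and outputs actions for the players. It may use fresh private randomness at each decision, and it retains nothing from one decision to the next. A* clocked *planner also receives the current time, and a* stationary *planner does not.*

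Reads may be adaptive and may be made at any state. Computation is unrestricted. Once the game, seed and advice are fixed, the distribution of the planner's output defines its policy pair. We assume $q\ge1$ and $n\ge2$ throughout.

We use two background facts. The first is the inequality of Hoeffding (1963) and Azuma (1967).

**Proposition 2** *Let $Y_1,\dots,Y_k$ be adapted to a filtration and take values in a fixed interval of length $\ell$. Let $m_j$ be the conditional mean of $Y_j$ given the past. Then*

$$
P\Bigl[\Bigl|\frac1k\sum_{j}(Y_j-m_j)\Bigr|>\lambda\Bigr]\le 2e^{-2k\lambda^2/\ell^2}.
$$

The second says that a procedure making few reads treats an entry of a random table almost as it would treat a fresh sample, provided it is not told where the entry came from. It is proven in Appendix A.

**Proposition 3** *Let $W=(W_1,\dots,W_n)$ have independent, finitely supported coordinates, and suppose that $W_v$ has law $\nu$ for all $v$ in a set $I$. Suppose that, given $w$, the number $F(w,W)\in[-1,1]$ can be computed by adaptively reading at most $r$ coordinates of $W$. If $k$ is a positive integer with $(2r+1)k\le\lambda n/6$, then*

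$$
P\Bigl[\Bigl|\frac1n\sum_{v\in I}\Bigl(F(W_v,W)-\int F(w,W)\,d\nu(w)\Bigr)\Bigr|>\lambda\Bigr]\le4e^{-\lambda^2k/72}.
$$

## 3. An Instability Result for Local Computation

### 3.1 Random Best-response Networks

We fix the constants

$$
\delta=10^{-4},\qquad \eta=\delta^2/3,\qquad \beta=\delta/10 .
$$

A *gate* is a tuple $z=(u_1,u_2,u_3,\sigma_1,\sigma_2,\sigma_3,\omega)$. In a random gate, these components are independent. Each *successor* $u_j$ is uniform on $[n]$, and each sign $\sigma_j$ is uniform on $\{-1,1\}$. The offset $\omega$ is uniform on the midpoints of the $1/\delta$ equal subintervals of $[-1/6,1/6]$. For $y\in[-1,1]^n$, put

$$
h(z,y)=\omega+\frac13\sum_{j=1}^3\sigma_j\,y(u_j).
$$

For fixed $y$ and a random gate $z$,

$$
E\operatorname{sgn}h(z,y)=0,\qquad P\bigl[|h(z,y)|\le\delta\bigr]\le7\delta. \tag{1}
$$

The first statement follows by negating the signs and the offset. The second holds because an interval of length $2\delta$ contains at most seven offsets.

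A *network* is a list $Z=(Z_1,\dots,Z_n)$ of independent random gates. Given vectors $y_0,y_1,\ldots\in[-1,1]^n$, define the *defects*

$$
e_t(v)=|h(Z_v,y_{t+1})|-y_t(v)\,h(Z_v,y_{t+1})\in[0,7/3],
\qquad
e_t=\frac1n\sum_v e_t(v).
$$

In our games, $y_t(v)$ will be the mean of a $\pm1$ action, and $h(Z_v,y_{t+1})$ will measure the incentive to choose $+1$. The defect then measures the failure to respond optimally.

**Definition 4** *A* local rule of depth $D$ *is a deterministic procedure with adaptive access to the gates of $Z$. In a training phase, it reads at most $\delta n/2$ gates. Then, separately for each $v\in[n]$, it reads at most $D$ gates and outputs $y_0(v),\dots,y_T(v)\in[-1,1]$. We call this last computation, which may use the training results, the* run at $v$.

### 3.2 The Instability Theorem

Backward induction achieves zero defect for $T$ consecutive steps with depth about $3^T$. The next theorem shows that exponential depth is necessary even for small constant defect, until the depth is nearly $n$.

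**Theorem 5** *There is an absolute constant $\kappa>0$ with the following property. Let $1\le D\le\kappa n/\log n$ and $T\ge7\lceil\log_2D\rceil+36$. Then every local rule of depth $D$ satisfies*

$$
P\bigl[e_t\le\eta\text{ for all }0\le t<T\bigr]\le e^{-\kappa n/D}.
$$

**Proof.** We may take $T=7\lceil\log_2D\rceil+36$. Let $k=\lfloor\delta n/(78D)\rfloor$. When $\kappa$ is small, the hypothesis forces $n$ and $n/D$ to be large, so $T\le n$ and $k\ge\delta n/(156D)$. Call an event *negligible* if its probability is at most $C_1n^3e^{-c_1k}$, for absolute positive constants $C_1$ and $c_1$.

*Step 1: a path of networks.* Draw $v_1,\dots,v_k$ independently and uniformly from $[n]$. Perform the training phase. For each $j$, read $Z_{v_j}$ and perform the runs at $v_j$ and at its three successors. Let $\tau$ be the transcript, including the $v_j$, and let $J$ be the set of indices read. Then

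$$
|J|\le\delta n/2+k(4D+1)\le\delta n .
$$

Given $\tau$, the gates outside $J$ are still independent random gates.

Let $Z'$ agree with $Z$ on $J$ and have fresh gates elsewhere. For $0\le s\le n$, put

$$
Z^s=(Z'_1,\dots,Z'_s,Z_{s+1},\dots,Z_n).
$$

Each pair $(\tau,Z^s)$ has the same law as $(\tau,Z)$. In particular, $v_1,\dots,v_k$ are independent of any one $Z^s$, and they produce the transcript $\tau$ on it. Write $y^s_t$ and $e^s_t$ for the outputs and defects on $Z^s$, and put $h^s_t(v)=h(Z^s_v,y^s_{t+1})$.

The transcript determines the sample defects $\hat e_t=k^{-1}\sum_je_t(v_j)$. Let $\mathcal P$ be the event that $\hat e_t\le2\eta$ for all $t<T$.

Let $p_s$ be the fraction of runs whose outputs differ between $Z^{s-1}$ and $Z^s$. Let $\Lambda=\sum_{s=1}^np_s$. The output of a run can change at step $s$ only if $s\notin J$ and that run reads gate $s$ on $Z^{s-1}$. All the $Z^s$ have the same law given $\tau$, so

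$$
E[\Lambda\mid\tau]\le\frac1n\sum_v\sum_sP[\text{the run at }v\text{ on }Z\text{ reads }s\mid\tau]\le D .
$$

Since $\mathcal P$ is determined by $\tau$, Markov's inequality gives

$$
P[\mathcal P\text{ and }\Lambda\le2D]\ge P[\mathcal P]/2. \tag{2}
$$

We will show that, outside a negligible event, $\mathcal P$ implies $\Lambda>2D$.

*Step 2: four regularity properties.* For a random gate $z$, define

$$
\Phi(y,y')=E\bigl[\operatorname{sgn}h(z,y)\operatorname{sgn}h(z,y')\bigr].
$$

For $s<s'$, let $\theta_{s,s'}$ be the fraction of indices in $[n]$ that lie in neither $J$ nor $(s,s']$. Let $\mathcal E$ be the event that the following hold for all $t<T$ and all applicable $s$ and $s'$.

- **(a)** $|\hat e_t-e^s_t|\le\eta$.
- **(b)** $p_s\le\delta$.
- **(c)** At most $9\delta n$ indices $v$ satisfy $|h^s_t(v)|\le\delta$.
- **(d)** For $s<s'$,
$$
\Bigl|\frac1n\sum_v\operatorname{sgn}h^s_t(v)\operatorname{sgn}h^{s'}_t(v)-\theta_{s,s'}\,\Phi(y^s_{t+1},y^{s'}_{t+1})\Bigr|\le3\delta .
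$$

We claim that the complement $\mathcal E^c$ is negligible. There are $O(n^3)$ conditions, so it suffices to show that each fails with probability $O(e^{-c_1k})$.

For (a), condition on $Z^s$ and apply Proposition 2 to the sample $v_1,\dots,v_k$.

If (b) fails at $s$, then more than $\delta n$ runs on $Z^{s-1}$ read gate $s$, but none of the runs at $v_1,\dots,v_k$ does. Given $Z^{s-1}$, this has probability at most $e^{-\delta k}$.

For (c) and (d), condition on $\tau$ and use Proposition 3 with $r=6D$ and $\lambda=\delta$. Our choice of $k$ meets its hypothesis. For (c), take $W=Z^s$, take $I=[n]\setminus J$, and let $F(z,W)$ be the indicator that $|h(z,y^s_{t+1})|\le\delta$. Three runs compute $F$. By (1), its integral is at most $7\delta$. The error in the proposition and the indices in $J$ each add at most $\delta$.

For (d), take $W_v=(Z^s_v,Z^{s'}_v)$ and

$$
F((z,z'),W)=\operatorname{sgn}h(z,y^s_{t+1})\operatorname{sgn}h(z',y^{s'}_{t+1}),
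$$

which six runs compute. Apply the proposition to two sets of indices. Outside $J\cup(s,s']$, the two gates coincide, and the integral is $\Phi(y^s_{t+1},y^{s'}_{t+1})$. On $(s,s']\setminus J$, the two gates are independent, and the integral is zero by (1). The two applications and the indices in $J$ contribute an error of at most $3\delta$. This proves the claim.

In Steps 3 and 4 we assume $\mathcal P\cap\mathcal E$, and the argument is deterministic.

*Step 3: differences grow backward in time.* By (a), $e^s_t\le3\eta=\delta^2$ for all $s$ and all $t<T$. Let $\xi^s_t(v)=1$ if $y^s_t(v)\ge0$, and let $\xi^s_t(v)=-1$ otherwise.

For numbers $h\ne0$ and $y\in[-1,1]$, we have $|h|-yh=|h|\,|y-\operatorname{sgn}h|$. Hence the sum of $|y^s_t(v)-\operatorname{sgn}h^s_t(v)|$, over indices with $|h^s_t(v)|>\delta$, is at most $\delta n$. Each such term is at least $|y^s_t(v)-\xi^s_t(v)|$, and is at least $1$ if $\xi^s_t(v)\ne\operatorname{sgn}h^s_t(v)$. Using (c) for the remaining indices, we obtain, for $t<T$,

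$$
\frac1n\sum_v|y^s_t(v)-\xi^s_t(v)|\le10\delta,
\qquad
\frac1n\bigl|\{v:\xi^s_t(v)\ne\operatorname{sgn}h^s_t(v)\}\bigr|\le10\delta. \tag{3}
$$

Define

$$
\rho_t(s,s')=\frac1n\sum_v\xi^s_t(v)\xi^{s'}_t(v),
\qquad
d_t(s,s')=\frac{1-\rho_t(s,s')}2 .
$$

Thus $d_t$ is a normalized Hamming distance. By (d) and the second part of (3),

$$
\bigl|\rho_t(s,s')-\theta_{s,s'}\Phi(y^s_{t+1},y^{s'}_{t+1})\bigr|\le43\delta
\qquad(t<T). \tag{4}
$$

Now let $t+1<T$, and consider a random gate $z$. If $\sum_j|y^s_{t+1}(u_j)-\xi^s_{t+1}(u_j)|<1/2$, then $\operatorname{sgn}h(z,y^s_{t+1})$ is the majority of the three signs $\sigma_j\xi^s_{t+1}(u_j)$, because $|\omega|<1/6$. By (3) and Markov's inequality, this condition fails with probability at most $60\delta$. The same holds for $s'$.

The three pairs $(\sigma_j\xi^s_{t+1}(u_j),\sigma_j\xi^{s'}_{t+1}(u_j))$ are independent. Each consists of two unbiased signs with correlation $\rho=\rho_{t+1}(s,s')$. The majority of signs $a_1,a_2,a_3$ equals $(a_1+a_2+a_3-a_1a_2a_3)/2$, so the two majorities have correlation

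$$
\varphi(\rho)=(3\rho+\rho^3)/4 .
$$

It follows that $\Phi(y^s_{t+1},y^{s'}_{t+1})$ is within $240\delta$ of $\varphi(\rho)$. With (4), this gives

$$
|\rho_t(s,s')|\le\varphi\bigl(|\rho_{t+1}(s,s')|\bigr)+283\delta .
$$

The function $\varphi$ is increasing, and $\alpha-\varphi(\alpha)\ge0.072$ for $\alpha\in[1/2,4/5]$. For such $\alpha$, a bound $|\rho_{t+1}|\le\alpha$ therefore implies $|\rho_t|\le\alpha-0.043$. Seven applications show that, for $7\le t<T$,

$$
|\rho_t(s,s')|\le4/5\quad\Longrightarrow\quad d_{t-7}(s,s')\ge1/4. \tag{5}
$$

*Step 4: doubling.* Call an interval $(s,s']$ *active at time $t$* if $|\rho_t(s,s')|\le4/5$, or equivalently if $0.1\le d_t(s,s')\le0.9$. Since $\theta_{0,n}=0$, inequality (4) shows that $(0,n]$ is active at time $T-1$.

Suppose that $(s,s']$ is active at a time $t$ with $7\le t<T$, and write $d=d_{t-7}$. By (5), $d(s,s')\ge1/4$. Let $s_1>s$ be the first index with $d(s,s_1)\ge0.1$. By (b), $d(s,s_1)\le0.1+\delta$. The triangle inequality gives $d(s_1,s')\ge0.15-\delta$. Hence there is a first index $s_2\in(s_1,s']$ with $d(s_1,s_2)\ge0.1$, and again this distance is at most $0.1+\delta$. Thus $(s,s']$ contains two disjoint intervals that are active at time $t-7$.

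Repeating this $\lceil\log_2D\rceil+5$ times produces at least $32D$ disjoint intervals that are active at time $0$. On each of them, the sum of the $p_s$ is at least $0.1$. Therefore $\Lambda\ge3.2D>2D$.

*Step 5: conclusion.* By (2) and Step 4, $P[\mathcal P]\le2P[\mathcal E^c]$. If $e_t\le\eta$ for all $t<T$ and $\mathcal E$ holds, then $\mathcal P$ holds by (a). The probability in the theorem is therefore at most

$$
3P[\mathcal E^c]\le3C_1n^3\exp\bigl(-c_1\delta n/(156D)\bigr).
$$

Since $\log2\le\log n\le\kappa n/D$, this is at most $e^{-\kappa n/D}$ for a sufficiently small absolute $\kappa$. ∎

Several ingredients of this proof have precedents. The growth of disagreement is the instability of random Boolean networks studied by Derrida and Pomeau (1986). Its connection with local computability on infinite trees is the subject of endogeny (Aldous and Bandyopadhyay, 2005), and Simon and Tomkowicz (2018) use a related parity recursion to rule out measurable equilibria. Random offsets remove mixing as in Harsanyi (1973). Interpolating between random instances to defeat stable algorithms follows Gamarnik and Sudan (2017) and Gamarnik et al. (2020). Conditioning on a few random runs is in the spirit of Raghavendra and Tan (2012).

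The present setting requires more than these ingredients in three respects.

1. A run may read far more than $\sqrt n$ gates. Its view is then far from a tree, and different runs overlap heavily. Proposition 3 replaces the independence available on a tree.
2. All runs may consult the same few gates and change their outputs together. Fixing the transcript $\tau$ removes such jumps. It also ensures that a rule which passes the sample test is accurate along the entire path.
3. The outputs may depend on time, so no single value of the distance is forbidden. The doubling argument instead turns the growth of distances into a lower bound on the depth.

## 4. Stationary Sampling Policies

### 4.1 The Game

For a network $Z$, the game $G_\gamma(Z)$ has states $(v,i)$ with $v\in\{0,1,\dots,n\}$ and $i\in\{A,B\}$. Both action sets are $\{-1,1\}$. In state $(v,i)$, only the action of the *mover* $i$ matters, and the other player becomes the next mover. The initial state is $(0,B)$. We write $i_t$ for the mover at time $t$.

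Suppose that $v\ge1$, that $Z_v=(u_1,u_2,u_3,\sigma_1,\sigma_2,\sigma_3,\omega)$, and that the mover chooses $a$.

1. The mover receives $\gamma\beta\omega a/2$, and the other player receives $a$.
2. With probability $1-\beta$, the next index is uniform on $[n]$.
3. With probability $\beta$, a uniform $j\in\{1,2,3\}$ is drawn. The next index is $u_j$ if $\sigma_j=a$, and is $0$ otherwise.

At index $0$, both rewards are zero. The next index is uniform on $[n]$ with probability $1-\beta$, and is $0$ otherwise. Reading a state reveals no more than reading one gate.

For a policy pair and $v\in[n]$, let $y_t(v)$ be the mean action in state $(v,i_t)$ at time $t$. These vectors have defects $e_t$ as in Section 3.1. Call time $t$ *inaccurate* if $e_t>\eta/2$.

**Lemma 6** *For every policy pair, every time $t$, and every state $x=(v,i_t)$,*

$$
L_t(x)\ge\frac{\gamma\beta\eta}{16}\sum_{s\ge1}\gamma^s\,\mathbf 1[\text{time }t+s\text{ is inaccurate}].
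$$

**Proof.** Let $U_t(v)$ and $Y_t(v)$ be the values of the mover and the other player in state $(v,i_t)$ at time $t$. Let $\operatorname{osc}U=\sup_{t,v,v'}|U_t(v)-U_t(v')|$, and define $\operatorname{osc}Y$ likewise. Both are finite. The uniform part of the transition contributes equally at all indices, so the Bellman equations give

$$
\operatorname{osc}U\le\beta(1+\operatorname{osc}Y),\qquad
\operatorname{osc}Y\le2+\beta\operatorname{osc}U .
$$

Hence $\operatorname{osc}Y\le3$ and $\operatorname{osc}U\le4\beta$. Applying the Bellman equation once more,

$$
|Y_t(v)-Y_t(0)-y_t(v)|\le4\beta^2\qquad(v\in[n]).
$$

In state $(v,i_t)$ with $v\ge1$, the mover's Q-value for $+1$ minus its Q-value for $-1$ is $\gamma\beta h'$, where

$$
h'=\omega+\frac13\sum_j\sigma_j\bigl(Y_{t+1}(u_j)-Y_{t+1}(0)\bigr).
$$

This number is within $4\beta^2$ of $h(Z_v,y_{t+1})$. The gain from choosing the better action once is

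$$
g_t(v)=\frac{\gamma\beta}2\bigl(|h'|-y_t(v)h'\bigr)\ge\frac{\gamma\beta}2\bigl(e_t(v)-8\beta^2\bigr).
$$

It is also nonnegative. Since $8\beta^2\le\eta/4$, its average over $v\in[n]$ is at least $\gamma\beta\eta/8$ at an inaccurate time.

Let one player deviate by always choosing the action with the larger Q-value under the original pair. Telescoping the Bellman equations shows that its total gain is the expected discounted sum of these one-step gains along the resulting play. At each time $t+s$ with $s\ge1$, each index in $[n]$ has probability at least $(1-\beta)/n\ge1/(2n)$, whatever the players do. Adding the gains from the two players' deviations proves the lemma. ∎

### 4.2 A Sampling Lower Bound

To apply Theorem 5, we must remove the planner's private randomness. The next lemma does this for both kinds of planner.

**Lemma 7** *Fix an $(S,q_0,q)$-planner with $q_0\le\delta n/2$, a seed, an advice string, and a window of $T$ consecutive times. Let $M=2$ if the planner is stationary, and $M=T+1$ if it is clocked. Put*

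$$
K=\lceil512\,\eta^{-2}\log(2M)\rceil,\qquad D=MKq .
$$

*If $D$ and $T$ satisfy the hypotheses of Theorem 5, then the probability over $Z$ that the window contains no inaccurate time is at most $2e^{-\kappa n/D}$.*

**Proof.** The defects in the window involve $T+1$ vectors $y_t$. For each $v$, their entries are the mean outputs of the planner on at most $M$ distinct inputs. Estimate each mean by averaging $K$ independent executions. Once the private random strings of all these executions are fixed, the estimates form a local rule of depth $D$.

Fix $Z$, and let $\Delta(v)$ be the largest of the estimation errors at $v$. Each error is sub-Gaussian with variance parameter $1/K$, so

$$
E\Delta(v)\le\sqrt{2\log(2M)/K}\le\eta/16 .
$$

Replacing the means by their estimates changes every defect in the window by at most

$$
\frac1n\sum_v\Bigl(\frac76\Delta(v)+\frac23\sum_{j=1}^3\Delta(u_{v,j})\Bigr),
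$$

where $u_{v,j}$ is the $j$th successor in $Z_v$. This quantity has expectation at most $\eta/4$, so it is at most $\eta/2$ with probability at least $1/2$.

Thus, whenever the window contains no inaccurate time, the local rule has all its defects at most $\eta$ with probability at least $1/2$ over the private strings. Averaging Theorem 5 over these strings gives the result. ∎

Now consider a stationary planner with $q_0\le cn$ and $q(S+\log n)\le cn$, where $c$ is a small absolute constant. Here $D=O(q)$, so Lemma 7 applies with $T=7\lceil\log_2D\rceil+36$. The probability that some advice string gives a window with no inaccurate time is at most

$$
2^{S+1}e^{-\kappa n/D}\le\frac1{2n}. \tag{6}
$$

For a stationary pair, $e_t$ depends only on the parity of $t$. So if one time is inaccurate, all times of that parity are. The sum in Lemma 6 is then at least $\gamma^2/(1-\gamma^2)\ge\gamma^2V_{\max}/2$, and $L(x)\ge\beta\eta\gamma^3V_{\max}/32$ at every state. This establishes our main result.

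**Theorem 8** *There is an absolute constant $c>0$ such that the following holds for every $\gamma\in(0,1)$. Fix a stationary $(S,q_0,q)$-planner and its seed, and suppose that*

$$
q_0\le cn,\qquad q\,(S+\log n)\le cn .
$$

*With probability at least $1-1/n$ over $Z$, for every advice string, the planner's policy pair in $G_\gamma(Z)$ satisfies*

$$
L(x)\ge c\,\gamma^3V_{\max}\qquad\text{at every state }x .
$$

Averaging over the seed shows that each such planner has a single game on which it fails with probability at least $1-1/n$.

### 4.3 Discussion

Both ends of the trade-off are nearly tight. With $q=2n+2$ reads and no advice, a planner can read the whole game and play an exact stationary equilibrium chosen by a fixed rule. With $S=O(n)$ bits, it can store such an equilibrium to any fixed accuracy and make no reads. We do not know whether the intermediate points of the trade-off can be attained.

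The failure occurs at every state, so it does not help to ask for equilibrium only at $x_0$ or only on average. Allowing the players to correlate their actions within a state does not help either, since only one action matters. The theorem therefore also covers stationary Markov coarse correlated equilibria.

The result extends to average rewards. Run the planner on $G_1(Z)$, and note that Lemma 7 and inequality (6) do not involve $\gamma$. Evaluate the resulting stationary pair in $G_\gamma(Z)$ using Lemma 6, multiply by $1-\gamma$, and let $\gamma\to1$. The rewards converge to those of $G_1(Z)$, and normalized discounted values in a finite MDP converge to average rewards. The two players' average-reward gains from deviating therefore sum to at least $\beta\eta/32$.

None of this contradicts the empirical gains from rollout reported by Savagaonkar et al. (2002). It shows that no amount of sampling independent of the state-space size can turn such gains into a general guarantee of approaching equilibrium.

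## 5. Sampling Policies with a Clock

### 5.1 Restarted Sparse Sampling

A clock lets the players agree on a time at which look-ahead stops. Figure 1 shows the finite-horizon method of Kearns et al. (2000), restarted every $H$ steps. Its samples are generated from the seed, so that different decisions select consistent equilibria. The seed provides independent randomness for each tuple $(t,x,a,b)$.

> **Function:** solve$(t,x)$, with parameters $H\ge2$ and $N=H^4$
>
> 1. If $t+1$ is a multiple of $H$, set $\hat Q^i=R^i(x,\cdot,\cdot)$ for both players and go to step 4.
> 2. For each $(a,b)$, generate $N$ next states from the seed entry $(t,x,a,b)$. Call solve$(t+1,x')$ at each of them to obtain $\hat V^i_{t+1}(x')$.
> 3. Set $\hat Q^i(a,b)=R^i(x,a,b)+\frac\gamma N\sum_{x'}\hat V^i_{t+1}(x')$.
> 4. Select a Nash equilibrium $\pi_t(x)$ of $(\hat Q^A,\hat Q^B)$ by a fixed rule. Return it with its payoffs $\hat V^i_t(x)$.

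*Figure 1: Restarted sparse sampling.*

**Proposition 9** *Fix $\gamma$ and $m=|\mathbb A||\mathbb B|$. In every game, the planner of Figure 1 makes at most $(mH^4)^H$ reads per move and has $\overline L=O(1/H)$ almost surely. It uses no advice or training.*

**Proof.** The read bound counts the nodes of the recursion. Consider one block of $H$ times, and let $t^*$ be the first time after it. For this block, take $\hat V^i_{t^*}=0$.

Let $\varepsilon_t(x)\le2V_{\max}$ be the largest difference, over $i$, $a$ and $b$, between the sample average of $\hat V^i_{t+1}$ and its true next-state expectation. Call $(t,x)$ *bad* if $\varepsilon_t(x)>V_{\max}/H$. The samples at time $t$ are independent of the function $\hat V_{t+1}$. By Proposition 2, each pair is bad with probability at most $4me^{-H^2/2}$.

Condition on the seed entries of earlier blocks. This fixes the state distribution at the start of the block. Given the block's entries, let $p$ be the probability that uniformly random play meets a bad pair during the block. Then $Ep\le4mHe^{-H^2/2}$. Any other way of playing multiplies the probability of each path by at most $m^H$, so it meets a bad pair with probability at most $m^Hp$.

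Because $\pi_t(x)$ is an equilibrium of $\hat Q$, telescoping $\hat V^i$ along a play bounds the rewards earned from time $t$ to the end of the block. Under $\pi$, player $i$ earns at least $\hat V^i_t$ minus the expected discounted sum of the errors $\varepsilon$. Under any deviation, it earns at most $\hat V^i_t$ plus the corresponding sum. Hence, with the expectation taken over play only,

$$
E\,L_t(x_t)\le4V_{\max}^2\bigl(1/H+2m^Hp\bigr)+4\gamma^{t^*-t}V_{\max}.
$$

The block average of the right side has conditional expectation $O(1/H)$ given the earlier blocks. The strong law for bounded martingale differences completes the proof. ∎

### 5.2 Proof of Near-optimality

Consider any clocked planner with $q_0\le cn$ and $q\log^2(2q)(S+\log n)\le cn$. Take $T=\lceil C\log(2q)\rceil$. In Lemma 7 we have $D=O(qT\log T)$, so a large absolute constant $C$ ensures that $T\ge7\lceil\log_2D\rceil+36$. With this $C$ fixed, $D=O(q\log^2(2q))$. For small $c$, Lemma 7 and inequality (6) therefore apply to every window of length $T$.

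Divide time into consecutive windows of this length. Call a window *exceptional* if, for some advice string, it contains no inaccurate time. By (6), each window is exceptional with probability at most $1/(2n)$. By Fatou's lemma, the lower asymptotic density of exceptional windows has expectation at most $1/(2n)$. So, with probability at least $1-1/n$, that density is below $1/2$.

On this event, for every advice string, inaccurate times have upper asymptotic density at least $1/(2T)$. Average Lemma 6 over $t$, along a sequence of horizons attaining this density. A fixed shift $s$ does not affect the limiting density, so

$$
\overline L\ge\frac{\gamma\beta\eta}{16}\cdot\frac{\gamma}{1-\gamma}\cdot\frac1{2T}.
$$

This gives the second lower bound.

**Theorem 10** *There is an absolute constant $c>0$ such that the following holds for every $\gamma\in(0,1)$. Fix a clocked $(S,q_0,q)$-planner and its seed, and suppose that*

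$$
q_0\le cn,\qquad q\log^2(2q)\,(S+\log n)\le cn .
$$

*With probability at least $1-1/n$ over $Z$, for every advice string, the planner's policy pair in $G_\gamma(Z)$ satisfies*

$$
\overline L\ge\frac{c\,\gamma^2V_{\max}}{\log(2q)} .
$$

### 5.3 Discussion

Fix the discount factor and the action sets. By Proposition 9 and Theorem 10, the best steady-state loss that a clocked planner can guarantee on all games with $q$ reads per move lies between $\Omega(1/\log q)$ and $O(\log\log q/\log q)$. Periodic restarting is thus nearly optimal.

In a zero-sum game, discounting makes look-ahead of depth $O(\log\epsilon^{-1})$ sufficient. In a general-sum game, it still reduces the direct effect of distant rewards. But a small change in one player's incentives can change that player's action, and with it the other player's reward by a constant. Step 4 of the proof of Theorem 5 shows that these indirect effects can multiply with depth, whatever the discount factor.

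## 6. Conclusions

We showed that the state-space-independent guarantees of sampled look-ahead do not extend to stationary equilibria of general-sum Markov games. Without advice, a stationary planner may need nearly linearly many simulator calls at each move, even with two players, two actions and constant accuracy. A clock restores independence from the state-space size, but the cost of steady-state loss $\epsilon$ is then exponential in $1/\epsilon$.

Our constants are very small, and we have not tried to optimize them. The proofs concern Markov policies and forward access to the transition law. They leave open what can be achieved by policies that remember the history of play, or by planners that can list the predecessors of a state.

## Appendix A. Proof of Proposition 3

We obtain concentration by examining a random sample of the terms, an idea also used by Impagliazzo and Kabanets (2010).

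Let $\Gamma(W)$ be the quantity inside the absolute value in the proposition. Independently draw $v_1,\dots,v_k$ uniformly from $[n]$ and $w_1,\dots,w_k$ from $\nu$. Put

$$
Y_j=\mathbf 1[v_j\in I]\,\bigl(F(W_{v_j},W)-F(w_j,W)\bigr)\in[-2,2],
\qquad
\overline Y=\frac1k\sum_jY_j .
$$

Given $W$, the $Y_j$ are independent with mean $\Gamma(W)$. By Proposition 2,

$$
P\bigl[|\overline Y-\Gamma(W)|>\lambda/3\bigr]\le2e^{-\lambda^2k/72}. \tag{7}
$$

Now compute $Y_1,Y_2,\dots$ in order, revealing only the coordinates of $W$ that are read. Each round reads at most $2r+1$ coordinates. Condition on the transcript of the first $j-1$ rounds. The unread coordinates remain independent, with their original laws.

Fix an unread $v\in I$, and let $w$ be a fresh sample from $\nu$. Write $W^{v\leftarrow w}$ for $W$ with coordinate $v$ replaced by $w$. The pairs $(W_v,W)$ and $(w,W^{v\leftarrow w})$ have the same conditional law. Moreover, $F(w,W^{v\leftarrow w})=F(w,W)$ unless the computation of $F(w,W)$ reads $v$. Therefore, conditionally,

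$$
\bigl|E[F(W_v,W)-F(w,W)]\bigr|\le2P[\text{the computation of }F(w,W)\text{ reads }v].
$$

These bounds sum to at most $2r$ over the unread indices. Each previously read index contributes at most $2$. The conditional mean of $Y_j$ is thus at most

$$
\frac{2r+2(2r+1)(j-1)}n\le\frac{2(2r+1)k}n\le\frac\lambda3
$$

in absolute value. Applying Proposition 2 to this filtration gives

$$
P\bigl[|\overline Y|>2\lambda/3\bigr]\le2e^{-\lambda^2k/72}.
$$

Together with (7), this proves the proposition. ∎
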